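# Capacity of Networks with Shared Weights and Randomly Perturbed Smooth Transfer Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For hard limiter networks with shared weights, the capacity is known to be at most linear in the number of free parameters and logarithmic in the size of the network. For smooth sigmoids such as the logistic function, the known general bounds grow polynomially with the number of nodes, even if the number of parameters is fixed.

We show that the logarithmic law holds for almost every small perturbation of the usual smooth transfer functions. Take a function that satisfies a Gevrey-type bound on its derivatives, also at infinity, such as the logistic function, arctan, softplus or GELU. Add a random analytic Fourier series of arbitrarily small amplitude. Then, almost surely, all feedforward architectures simultaneously have capacity $\mathcal O(\frac{p\,r^2}{a}\ln(2p\hat w))$. Here $p$ is the number of free parameters, $r$ the depth, $a$ the number of outputs, and $\hat w$ the largest number of connections feeding one output. Inputs and weights are unrestricted real numbers, and the sharing pattern is arbitrary. For sigmoids, one output and fixed depth, the order of the bound is optimal. The theorem makes no statement about the unperturbed function. Examples show that neither the perturbation nor the condition on the derivatives can simply be omitted.

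## 1 Introduction

Time delay networks, convolutional networks and attention layers apply a few weight vectors at many positions. They are used in the expectation that the required number of training samples depends on the free parameters and hardly at all on the number of positions. Kröner and Moratz [12] justified this for hard limiter nodes. They bounded the capacity by $\mathcal O(\frac pa\ln\hat t)$, where $\hat t$ is essentially the number of nodes per output, and they named continuous transfer functions as a subject for further work.

Bounds of this kind have since been proved for piecewise polynomial transfer functions [2, 3], including convolutional ReLU networks [16] and hard attention [18]. For the logistic function they are known for two layers and bounded integer inputs [4]. The general bound for logistic networks with $q$ nodes is $\mathcal O(p^2q^2)$ [10], and for a fixed softmax transformer on $n$ positions it is $\mathcal O(n^4)$ [6]. In these bounds every further copy of a node is paid for polynomially. Exact exponentials can indeed oscillate more than was long expected: sums of products of sparse polynomials can have superpolynomially many positive zeros [7]. There are also analytic sigmoids for which two hidden nodes give infinite capacity [1, Chapter 7].

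We prove that such behaviour is exceptional. A small random analytic function is added to the transfer function once, in the manner used to define "almost every" in function spaces [8]. The architecture, the inputs and the weights may all be chosen afterwards, with knowledge of the perturbation. If the original function satisfies the derivative condition (1) below, the capacity is almost surely

$$\mathcal O\Big(\frac{p\,r^2}{a}\,\ln(2p\hat w)\Big).$$

The amplitude $\varepsilon$ of the perturbation enters only through $\ln\ln(1/\varepsilon)$. For conventional networks of fixed depth with $w$ connections the bound is $\mathcal O(w\ln w)$. To our knowledge, no real analytic sigmoid was previously known to satisfy either bound. The unperturbed logistic function is not covered.

Several ingredients come from earlier work. Counting sign patterns layer by layer is the method of [3]. Newton interpolation was combined with random perturbations by Kaloshin and Hunt [9] to count periodic orbits. Neighbourhoods of semialgebraic sets are a standard tool of smoothed analysis [5]. That suitably generic functions behave like polynomials, or are at least tame, is known in qualitative forms [11, 13].

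Section 2 fixes the terminology. In section 3 we transform a structured architecture into a larger one without inputs or constants, and show that in such architectures the perturbed function can do no more than a piecewise rational function of polynomial degree. Section 4 contains the lower bounds.

## 2 Definitions

An *architecture* $\mathcal N$ is a finite directed acyclic graph without isolated nodes. Its sources are the *input nodes*, its $a$ sinks are the *output nodes*, and all other nodes are *hidden*. The *level* of a node is the length of the longest path ending in it. The *depth* $r$ is the largest level. The *cone* of an output node consists of all paths ending in it, and $\hat w$ is the largest number of edges in a cone.

Every edge carries a weight and every non-input node a bias. Each of these is either a fixed real constant or one of $p\ge1$ *free parameters*. A parameter may occur any number of times and on any levels. This includes conventional architectures and the structured architectures of [12].

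The *net input* $y$ of a node is its bias plus the weighted sum of the activations of its predecessors. Output nodes apply the hard limiter $\mathbf 1[y>0]$. A hidden node applies, as prescribed by the architecture, either the *transfer function* $\sigma:\mathbb R\to\mathbb R$ or one of the five auxiliary functions

$$y,\qquad y^2,\qquad 1/y\ \ (\text{with } 1/0:=0),\qquad \max(y,0),\qquad \mathbf 1[y>0].$$

The auxiliary functions are optional. They allow us to express pooling, products and quotients.

For $m$ fixed real input vectors, each choice of the parameters gives an $(m\times a)$ output matrix. The *growth function* $g(m)$ is the number of different output matrices, maximized over the input vectors. As in [12], the *Vapnik-Chervonenkis dimension* and the *capacity* are

$$d_{VC}:=\sup\{m\ge1\mid g(m)=2^{ma}\},\qquad c:=\sup\{m\ge1\mid g(m)\ge 2^{ma-1}\},$$

with $\sup\emptyset:=0$. Thus $d_{VC}\le c$.

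A *closed architecture* $\mathcal C$ has no fixed constants, and its input nodes also take their values from the list of parameters. Each choice of the parameters then gives one output vector. The set of these vectors is denoted $\mathrm{Out}(\mathcal C,\sigma)$. If $\mathcal C$ has at most $s$ edges, then it has at most $2s$ nodes, at most $s$ non-input nodes, and at most $3s$ parameters that actually occur.

A function is *piecewise rational of order $D$* if it has at most $D$ break points and, on each open interval they determine, is a quotient of polynomials of degree at most $D$ whose denominator does not vanish there. These intervals and the break points are its *pieces*. The auxiliary functions have order 2.

We identify $x\in\mathbb R$ with the point $\vartheta=2\arctan x$ of the circle $\mathbb R/2\pi\mathbb Z$. Both ends of the line correspond to $\vartheta=\pi$. Since $e^{i\vartheta}=(1+ix)^2/(1+x^2)$, a trigonometric polynomial of degree at most $J$ has the form $A(x)/(1+x^2)^J$ with $\deg A\le 2J$.

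A function $\sigma_0\in C^\infty(\mathbb R)$ is *admissible* if there are affine functions $\ell_+,\ell_-$ and a constant $\gamma$ with the following property. The function equal to $\sigma_0-\ell_+$ for $x>0$ and to $\sigma_0-\ell_-$ for $x<0$ extends to a $C^\infty$ function $\tilde\sigma$ of $\vartheta\in(0,2\pi)$, and

$$|\tilde\sigma^{(k)}(\vartheta)|\le k^{\gamma k}\qquad\text{for all }k\ge2\text{ and }\vartheta\in(0,2\pi). \tag{1}$$

The admissible functions form a vector space. It contains $\arctan$, for which $\tilde\sigma=(\vartheta-\pi)/2$.

It also contains every real analytic $\sigma_0$ for which $\sigma_0-\ell_\pm$ is holomorphic and $\mathcal O(e^{-b|x|})$, with $b>0$, in a sector around the corresponding half axis. Indeed, at small distance $t$ from $\vartheta=\pi$, Cauchy's estimate on a disc of radius $b't$ gives

$$|\tilde\sigma^{(k)}|\le C\,k!\,(b't)^{-k}e^{-b/t}\le C\,(k!)^2(bb')^{-k}$$

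for suitable $b',C>0$. The middle term tends to 0 with $t$, so the extension is smooth. Away from $\pi$, (1) follows from analyticity. This covers the logistic function $1/(1+e^{-x})$, tanh, erf, the Gaussian, softplus, SiLU and GELU.

Put $\phi_j:=\cos j\vartheta$ for $j\ge0$ and $\phi_j:=\sin|j|\vartheta$ for $j<0$. For a bounded sequence $\xi=(\xi_j)_{j\in\mathbb Z}$ we define the *perturbed transfer function*

$$\sigma_\xi:=\sigma_0+\rho_\xi,\qquad \rho_\xi:=\sum_{j\in\mathbb Z}2^{-|j|}\,\xi_j\,\phi_j .$$

A *random perturbation of amplitude $\varepsilon$* has independent $\xi_j$, uniformly distributed on $[-\varepsilon,\varepsilon]$. Then $\rho_\xi$ is real analytic, $|\rho_\xi|\le3\varepsilon$, and $|d\rho_\xi/d\vartheta|\le4\varepsilon$.

We use two classical facts on real polynomials of degree at most $D$ in $v$ variables, where $D\ge1$.

**(W)** For $n$ such polynomials, the vector $(\mathbf 1[h_1>0],\dots,\mathbf 1[h_n>0])$ takes at most $(11nD)^v$ values. For $n\ge v$ this follows from the bound $2(2enD/v)^v$ of [3, Lemma 1], which goes back to [17]. For $n<v$ it is trivial.

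**(M)** The set of common real zeros of such polynomials has at most $D(2D-1)^{v-1}\le(2D)^v$ connected components [15].

## 3 Upper bounds for the capacity

The growth function is a maximum over real inputs, and these may be adapted to the perturbation. We therefore begin with a transformation that removes inputs and constants altogether. It is an instance of the tensor power trick: they become parameters, and are shared by so many copies of the network that they cost only one parameter per copy.

**Lemma 1.** *Let $\mathcal N$ be an architecture, $m\ge1$, and $u:=3ma\hat w$. There is a closed architecture $\mathcal C$ of depth at most $r$, with at most $u^2$ edges and at most $u(p+1)$ parameters, such that for every transfer function $\sigma$*

$$g(m)^u\le|\mathrm{Out}(\mathcal C,\sigma)|.$$

*Proof.* For each of the $m$ input vectors and each output node, take a separate copy of the cone of that node. Together these cones have at most $ma\hat w$ edges. Replace every input value and every fixed constant in them by a new parameter, which we call a data parameter. There are at most $u$ data parameters.

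Let $\mathcal C$ consist of $u$ disjoint copies of this graph. The copies share the data parameters, but each has its own set of the $p$ original parameters. Now give the data parameters the values of the constants of $\mathcal N$ and of input vectors attaining $g(m)$. Then each copy can independently produce any of $g(m)$ output matrices. $\square$

### 3.1 Closed architectures with piecewise rational nodes

**Lemma 2.** *Let $R$ be piecewise rational of order $D\ge2$. Let $\mathcal C$ be a closed architecture of depth at most $r$, with at most $s$ edges and at most $v$ parameters. Then*

$$|\mathrm{Out}(\mathcal C,R)|\le(10sD)^{2vr^2}.$$

*Proof.* Following [3], we construct successive partitions $\mathcal P_0,\dots,\mathcal P_r$ of the parameter space, starting with the trivial one. On each cell of $\mathcal P_j$, the net input of every node of level at most $j$ will stay in one piece of the function applied at that node.

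Suppose $\mathcal P_{j-1}$ is given. On each of its cells, a net input of level $i\le j$ has the form $U/V$, where $U,V$ are polynomials of degree at most $(2sD)^i$ and $V$ has no zero on the cell. This is clear for $i=1$. Applying a rational piece multiplies the degree bound by at most $D$. Forming the next net input over a common denominator then gives degrees at most $sD(2sD)^i+1\le(2sD)^{i+1}$.

The position of $U/V$ relative to a break point $b$ is determined by which of the polynomials $\pm(U-bV)V$ are positive. On level $j$ there are at most $2sD$ such polynomials, each of degree at most $2(2sD)^j$. By (W) they split a cell into at most $(22(2sD)^{j+1})^v$ parts. This defines $\mathcal P_j$.

The output vector is constant on each cell of $\mathcal P_r$. Since $\sum_{j=1}^r(j+1)\le2r^2$, there are at most $22^{vr}(2sD)^{2vr^2}\le(10sD)^{2vr^2}$ cells. $\square$

### 3.2 Closed architectures with perturbed smooth nodes

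Approximating $\sigma_\xi$ by a piecewise rational function is not sufficient, because unbounded weights can amplify any error. However, one run of a network evaluates $\sigma_\xi$ at only a few points. At these points the error can be removed exactly by a very small change of the first coefficients $\xi_j$.

**I)** We first show that the size of this change can be bounded independently of the points, however large or close together they are.

**Lemma 3.** *For every admissible $\sigma_0$ there is an integer $\kappa\ge2$ with the following property. Let $s\ge1$ and $k\ge2s+4$ be integers, and $J:=k^\kappa$. There is a function $P$, independent of $\xi$, such that the functions*

$$R_\xi:=P+\sum_{|j|\le J}2^{-|j|}\xi_j\phi_j$$

*satisfy:*

*(a) On each of the intervals $(-\infty,-1]$, $[-1,1]$, $[1,\infty)$ we have $R_\xi=A(x)/(1+x^2)^J$, where $\deg A\le2J+1$ and the coefficients of $A$ are affine in $\xi$.*

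*(b) Let $|\xi_j|\le1$ for all $j$, and let $Y\subset\mathbb R$ have at most $s$ elements. Then $\sigma_\xi=R_{\xi^*}$ on $Y$ for some real sequence $\xi^*$ with $|\xi^*_j-\xi_j|\le2^{-k}$ for $|j|<s$ and $\xi^*_j=\xi_j$ for $|j|\ge s$.*

*Proof.* We start by removing the two asymptotes. Let

$$B(z):=\int_{-1}^z(1-t^2)^k\,dt\Big/\int_{-1}^1(1-t^2)^k\,dt .$$

Put $\chi:=0$ for $x\le-1$, $\chi:=B(\sin\vartheta)$ for $|x|\le1$, and $\chi:=1$ for $x\ge1$. Then $\chi$ is $k$ times continuously differentiable on $\mathbb R$. The function

$$G:=\sigma_0-(1-\chi)\ell_--\chi\,\ell_+$$

equals $\tilde\sigma$ for $|x|\ge1$. Hence it is a $C^k$ function on the whole circle.

For $0<|\vartheta|\le\pi/2$ we have $G=\tilde\sigma+(\mathbf 1[x>0]-\chi)(\ell_+-\ell_-)$. The trigonometric polynomial $B(\sin\vartheta)$ has degree $2k+1$ and values in $[0,1]$. By Bernstein's inequality its $n$-th derivative is bounded by $(2k+1)^n$. By Cauchy's estimate on discs of radius 1, the $n$-th $\vartheta$-derivative of $\ell_+-\ell_-$ is bounded by $C\,n!$ on this range, with $C$ depending only on $\sigma_0$. Leibniz's rule and continuity give

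$$|G^{(k)}|\le k^{\gamma k}+C(3k+1)^k$$

on the circle.

Let $h_j$ be the complex Fourier coefficients of $G+\rho_\xi$, where all $|\xi_j|\le1$. For $j\neq0$, the contribution of $G$ is at most $\|G^{(k)}\|_\infty|j|^{-k}$. That of $\rho_\xi$ is at most $2^{-|j|}\le k!\,(|j|\ln2)^{-k}$. So there is a positive integer $\gamma_1$, depending only on $\sigma_0$, with

$$|h_j|\le k^{\gamma_1k}|j|^{-k}\qquad(j\ne0).$$

Set $\kappa:=2\gamma_1+2$. Let $P$ be the sum of $(1-\chi)\ell_-+\chi\ell_+$ and the Fourier partial sum of $G$ of degree $J$. Since $2k+1\le J$, statement (a) holds.

With $\zeta=e^{i\vartheta}$, the error is $E:=\sigma_\xi-R_\xi=\sum_{|j|>J}h_j\zeta^j$. Because $s-k\le-k/2-2$,

$$\sum_{|j|>J}|h_j|\,|j|^s\le k^{\gamma_1k}J^{-k/2}\sum_{|j|>J}j^{-2}\le k^{-k}. \tag{2}$$

Let $\zeta_1,\dots,\zeta_\nu$, with $\nu\le s$, be the distinct points of the unit circle corresponding to $Y$. Write $H_l$ for the complete homogeneous symmetric polynomial of degree $l$, with $H_l=0$ for $l<0$. The divided difference of $\zeta^j$ at $\zeta_1,\dots,\zeta_{n+1}$ is

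$$H_{j-n}(\zeta_1,\dots,\zeta_{n+1})\quad(j>0),\qquad \frac{(-1)^n\,H_{|j|-1}(\zeta_1^{-1},\dots,\zeta_{n+1}^{-1})}{\zeta_1\cdots\zeta_{n+1}}\quad(j<0).$$

It consists of $\binom jn$ or $\binom{|j|+n-1}{n}$ terms of modulus 1, so its modulus is at most $|j|^n$. By (2), all divided differences of $E$ at our points have modulus at most $k^{-k}$.

Newton's interpolation polynomial

$$Q(\zeta)=\sum_{n=0}^{\nu-1}E[\zeta_1,\dots,\zeta_{n+1}]\prod_{l=1}^n(\zeta-\zeta_l)$$

therefore has degree less than $s$ and coefficients of modulus at most $2^sk^{-k}$. As $E$ is real, $\operatorname{Re}Q$ agrees with $E$ on $Y$. Write $\operatorname{Re}Q=\sum_{|j|<s}2^{-|j|}\eta_j\phi_j$. Then $|\eta_j|\le4^sk^{-k}\le2^{-k}$, and $\xi^*:=\xi+\eta$ satisfies (b). $\square$

**II)** The sequence $\xi^*$ depends on the run of the network. We now show that for random $\xi$ this dependence creates no new output vectors, so that the single function $R_\xi$ suffices.

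**Theorem 1.** *For every admissible $\sigma_0$ there is a constant $C_0$ with the following property. Let $0<\varepsilon,\delta\le\frac12$ and $\lambda:=\lceil\log_2\frac1{\varepsilon\delta}\rceil$, and let $\xi$ be a random perturbation of amplitude $\varepsilon$. With probability at least $1-\delta$ there is, for every $s\ge1$, a piecewise rational function $R$ of order at most $(s+\lambda)^{C_0}$ such that*

$$\mathrm{Out}(\mathcal C,\sigma_\xi)\subseteq\mathrm{Out}(\mathcal C,R)$$

*for all closed architectures $\mathcal C$ with at most $s$ edges.*

*Proof.* Fix $s$ and apply Lemma 3 with $k:=(60\kappa(s+\lambda))^2$. We take $R:=R_\xi$. Its order $2J+1$ is at most $(s+\lambda)^{C_0}$ for a suitable $C_0$. It depends only on the coordinates $\xi_j$ with $|j|\le J$, so we work in $\mathbb R^{2J+1}$. Let $\mathbf e_1,\dots,\mathbf e_{2s-1}$ be the unit vectors of the coordinates with $|j|<s$.

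Fix $\mathcal C$ and a binary vector $T$, and define

$$A_0:=\{\xi\in\mathbb R^{2J+1}\mid T\in\mathrm{Out}(\mathcal C,R_\xi)\},\qquad A_i:=A_{i-1}+[-2^{-k},2^{-k}]\,\mathbf e_i\quad(1\le i\le 2s-1).$$

These sets are projections of semialgebraic sets, hence semialgebraic and measurable.

Suppose some choice of parameters produces $T$ with the transfer function $\sigma_\xi$. Let $Y$ be the set of net inputs of the hidden nodes in this run, and take $\xi^*$ from Lemma 3(b). By induction over the levels, the same parameters give exactly the same activations with $R_{\xi^*}$. Thus $\xi^*\in A_0$ and $\xi\in A_{2s-1}$. Consequently

$$T\in\mathrm{Out}(\mathcal C,\sigma_\xi)\setminus\mathrm{Out}(\mathcal C,R_\xi)\quad\Longrightarrow\quad\xi\in A_i\setminus A_{i-1}\ \text{ for some }i. \tag{3}$$

Next we bound the probability of $A_i\setminus A_{i-1}$. Consider any line $\{\xi^0+t\mathbf e_i\mid t\in\mathbb R\}$. Its intersection with $A_{i-1}$ is the projection to the $t$-axis of the solution set of a system in at most $7s$ unknowns. These unknowns are $t$, the $i-1$ displacements $\eta_l$ along $\mathbf e_1,\dots,\mathbf e_{i-1}$, the parameters of $\mathcal C$, and the net inputs and activations of the non-input nodes.

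For each hidden node, fix which of the at most three formulas of its function is used. There are at most $3^s$ choices. By Lemma 3(a), after clearing denominators, the system then consists of

- polynomial equations of degree at most $2J+2$;
- at most $2s$ inequalities $\eta_l^2\le4^{-k}$;
- at most $2s$ linear inequalities, which express the chosen pieces and the output $T$.

With one new unknown $z$ for each inequality, we replace $h\ge0$ by $h=z^2$ and $h>0$ by $hz^2=1$. This gives a real algebraic set in at most $11s$ unknowns. By (M), the line meets $A_{i-1}$ in at most

$$3^s(4J+4)^{11s}\le J^{23s}$$

intervals, where single points count as intervals.

On this line, $A_i$ arises by extending each interval by $2^{-k}$ at both ends. The coordinates of $\xi$ are independent and have density at most $1/(2\varepsilon)$. Fubini's theorem gives

$$\Pr[\xi\in A_i\setminus A_{i-1}]\le J^{23s}\,2^{-k}/\varepsilon. \tag{4}$$

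It remains to count the pairs $(\mathcal C,T)$. Name the nodes by numbers up to $2s$ and the parameters by numbers up to $3s$. There are at most $(12s^3+1)^s$ lists of edges with their parameters. Each node carries one parameter and at most one of eight labels, namely six node functions and two output bits. So up to renaming there are at most $(13s^3)^s(24s)^{2s}\le(6s)^{5s}\le J^{5s}$ pairs.

By (3) and (4), the assertion for this $s$ holds outside an event of probability at most $J^{29s}2^{-k}/\varepsilon$. Our choice of $k$ gives

$$\log_2J^{29s}=29\kappa s\log_2k\le29\kappa s\sqrt k\le k/2,\qquad k/2\ge s+\lambda .$$

This probability is therefore at most $2^{-s-\lambda}/\varepsilon\le\delta\,2^{-s}$. Summation over $s\ge1$ completes the proof. $\square$

### 3.3 Structured multi-layer architectures

**Theorem 2.** *For every admissible $\sigma_0$ there is a constant $C$ with the following property. Let $0<\varepsilon,\delta\le\frac12$ and $\lambda:=\lceil\log_2\frac1{\varepsilon\delta}\rceil$, and let $\xi$ be a random perturbation of amplitude $\varepsilon$. With probability at least $1-\delta$, all architectures with transfer function $\sigma_\xi$ simultaneously satisfy*

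$$\log_2g(m)\le C\,p\,r^2\log_2(m\,a\,\hat w\,\lambda)\quad\text{for all }m\ge1, \tag{5}$$

$$c\le C\,\frac{p\,r^2}{a}\,\log_2(p\,\hat w\,\lambda). \tag{6}$$

*In particular, for almost every $\xi$ all architectures satisfy*

$$c=\mathcal O\Big(\frac{p\,r^2}{a}\ln(2p\hat w)\Big), \tag{7}$$

*with a constant that depends on $\sigma_\xi$ but not on the architecture.*

*Proof.* Assume the conclusion of Theorem 1. Given an architecture and $m$, take $u$ and $\mathcal C$ from Lemma 1, and take $R$ from Theorem 1 with $s:=u^2$. Lemma 2 yields

$$g(m)^u\le|\mathrm{Out}(\mathcal C,\sigma_\xi)|\le|\mathrm{Out}(\mathcal C,R)|\le\big(10u^2(u^2+\lambda)^{C_0}\big)^{2u(p+1)r^2}.$$

We take the $u$-th root. Since $u=3ma\hat w$ and $\lambda\ge2$, this gives (5) with a constant $C_1$.

Now suppose $g(m)\ge2^{ma-1}$. Put $M:=ma$ and $L:=(C_1+1)pr^2$. By (5) we have $M\le L\log_2(M\hat w\lambda)$. Using $\log_2M\le\frac M{2L}+\log_2(2L)$, we obtain

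$$M\le2L\log_2(2L\hat w\lambda).$$

As $r\le\hat w$, this proves (6). Letting $\delta$ tend to 0 shows that almost every $\xi$ satisfies (6) for some finite $\lambda$, which gives (7). $\square$

**Corollary.** *Arbitrarily close to the logistic function in the supremum norm there are bounded, strictly increasing, real analytic transfer functions for which all architectures satisfy (7).*

*Proof.* Apply Theorem 2 to $\sigma_0(x):=1/(1+e^{-x})+8\varepsilon\arctan x$. Since $|d\rho_\xi/d\vartheta|\le4\varepsilon$, the function $8\varepsilon\arctan x+\rho_\xi$ is nondecreasing. Its modulus is less than $16\varepsilon$. $\square$

*Remark.* The auxiliary nodes give products by polarization, quotients, and maxima by pairwise comparison, all in constant depth. Consider a fixed stack of convolution, pooling, gating and attention layers built from these operations and from $\sigma_\xi$. On $n$ positions it has constant $p$ and $r$, and $\hat w$ is polynomial in $n$. For almost every $\xi$ its capacity is therefore $\mathcal O(\ln n)$.

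## 4 Lower bounds for the capacity

Let $\mathcal T_{d,K}$ be the following two-layer architecture. It has $2K$ hidden nodes with disjoint receptive fields of $d$ inputs each. They all apply $\sigma$ and share one weight vector and one bias. The single output node has one weight $v_+$ for the first $K$ hidden nodes, one weight $v_-$ for the others, and a bias. Thus $p=d+4$ and $\hat w=2K(d+1)$.

**I)** First we show that the logarithm in Theorem 2 is needed. The construction is of a familiar type; compare [16] for ReLU nodes.

**Theorem 3.** *Let $\sigma$ have distinct finite limits at $\pm\infty$, and let $2K=2^b$. Then $\mathcal T_{d,K}$ has $d_{VC}\ge d\,b$.*

*Proof.* For $1\le\beta\le b$, let $B_\beta$ be the set of the $K$ numbers $n\in\{1,\dots,2K\}$ for which the $\beta$-th binary digit of $n-1$ is 1. For each pair $(i,\beta)$ with $1\le i\le d$ we define an input vector. Let $\mathbf e_i$ be the $i$-th unit vector of $\mathbb R^d$. The first $K$ receptive fields contain $\mathbf e_i/(n-\frac12)$ for $n\in B_\beta$, and the others contain $\mathbf e_i/(n+\frac12)$ for $n\in B_\beta$.

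Given $db$ desired outputs, choose $n_i\in\{1,\dots,2K\}$ so that $n_i\in B_\beta$ exactly when $(i,\beta)$ is to be mapped to 1. Take the hidden weight vector $\Lambda(n_1,\dots,n_d)$ and the hidden bias $-\Lambda$. Take $v_\pm:=\pm1/(\sigma(+\infty)-\sigma(-\infty))$ and the output bias $-\frac12$.

As $\Lambda\to\infty$, the joint contribution of the two nodes belonging to $n$ tends to $\mathbf 1[n_i=n]$. So the net input of the output node tends to $\mathbf 1[n_i\in B_\beta]-\frac12$. For large $\Lambda$ all outputs are correct. $\square$

*Remark.* The perturbation has the same limit at both ends of the line. So if $\sigma_0$ is admissible and has distinct finite limits, Theorems 2 and 3 give $c=\Theta(d\ln 2K)$ for almost every $\xi$, whenever $K\ge d$ is a power of 2. For conventional architectures of fixed depth with one output and $w$ connections, (7) gives $\mathcal O(w\ln w)$. This matches the lower bound of [14] for hard limiter networks, which sigmoid networks can imitate on finite sets.

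**II)** Second we examine the assumptions of Theorem 2. The perturbation cannot be omitted, as an example of the kind in [1, Chapter 7] shows. The function $\sigma_0(x)=1/(1+e^{-x})+e^{-x^2}\cos x$ is admissible. But $\sigma_0(wx)+\sigma_0(-wx)-1$ has the sign of $\cos wx$, so $\mathcal T_{1,1}$ has infinite capacity.

Nor can the growth condition (1) be replaced by mere smoothness. In that case five parameters can have a capacity at least proportional to the number of nodes, and no analytic perturbation helps.

**Theorem 4.** *There is a strictly increasing $C^\infty$ function $\sigma_0$, equal to the logistic function outside $[-2,2]$, with the following property. For every real analytic $\rho:\mathbb R\to\mathbb R$ there is an $n_0$ such that, for all $K$, the architecture $\mathcal T_{1,K}$ with transfer function $\sigma_0+\rho$ has $d_{VC}\ge K-n_0$.*

*Proof.* Let $h(x):=\sum_{i\ge1}8^{-i^2}\cos(64^ix)$. This function is smooth, and

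$$8^{-n^2}h^{(n)}(x)=\sum_{i\ge1}8^{-(i-n)^2}\cos(64^ix+n\pi/2).$$

The terms with $i\ne n$ contribute at most $2/7$ in modulus. Let $\psi$ be a smooth function supported in $[-2,2]$ and equal to 1 on $[-1,1]$. Put $\sigma_0:=1/(1+e^{-x})+\tau\psi h$, with $\tau>0$ so small that $\sigma_0'>0$.

Let $\sigma:=\sigma_0+\rho$. On $[-\frac12,\frac12]$, the $n$-th derivatives of the logistic function and of $\rho$ are bounded by $C^{n+1}n!$ for some $C$. Hence there is an $n_0\ge1$ such that on this interval

$$\big|\tau^{-1}8^{-n^2}\sigma^{(n)}(t)-\cos(64^nt+n\pi/2)\big|<\tfrac12\qquad(n>n_0).$$

Every interval of length at least $3\pi\,64^{-n}$ contains a closed interval of length $\frac{2\pi}3\,64^{-n}$ on which this cosine is at least $\frac12$, and another on which it is at most $-\frac12$. Both are longer than $3\pi\,64^{-(n+1)}$. By nesting such intervals, we find for every prescribed sign pattern of $\sigma^{(n_0+1)},\dots,\sigma^{(K)}$ a point $t$ at which it occurs.

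It remains to read off these signs with the network. Let $T_n$ be the Chebyshev polynomial of degree $n$. Let $y_1,\dots,y_n$ be the roots of $T_n-\frac12$ and $y_1',\dots,y_n'$ those of $T_n+\frac12$. All are real. The two polynomials differ only in their constant terms, so their roots have equal power sums in all degrees below $n$. From $\sum_l(T_n(y_l)-T_n(y'_l))=n$ we then get $\sum_l(y_l^n-y_l'^{\,n})=n2^{1-n}$. Taylor's formula gives

$$\sum_{l=1}^n\big(\sigma(t+\eta y_l)-\sigma(t+\eta y'_l)\big)=\frac{n\,2^{1-n}}{n!}\,\sigma^{(n)}(t)\,\eta^n+\mathcal O(\eta^{n+1}). \tag{8}$$

For $n_0<n\le K$, take the input vector whose two halves are $(\eta y_l)_l$ and $(\eta y'_l)_l$, each padded with zeros to length $K$. Choose hidden weight 1, hidden bias $t$, $v_\pm=\pm1$ and output bias 0. The padding cancels, so the net input of the output node is (8). Only finitely many $t$ and $n$ are involved. Hence one sufficiently small $\eta>0$ gives the correct signs in all cases. $\square$

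## 5 Conclusion

We have bounded the capacity of networks with shared weights for almost every small perturbation $\sigma_\xi$ of an admissible transfer function. At fixed depth the bound is $\mathcal O(\frac pa\ln(2p\hat w))$. It needs no restriction on the inputs, the weights or the sharing pattern, and no margin. For sigmoids and one output its order is attained. In general the bound fails if the perturbation or the condition on the derivatives is dropped.

For one output, the number of samples required for distribution-free learning at a given accuracy and confidence is proportional to the Vapnik-Chervonenkis dimension [1]. So for these transfer functions, as for the hard limiter, repeating a weight vector at more positions increases the required number of samples at most logarithmically.

Two questions remain open. We do not know whether the factor $r^2$ is necessary; a quadratic dependence on the depth also occurs in the known bounds for piecewise polynomial nodes [2, 3]. And our argument gives no information about any individually prescribed function, so it leaves the true capacity of structured networks with exactly logistic nodes undetermined.
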